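# The adaptive forward–reflected–backward method beyond the stepsize constant 1/2 for variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**
Hieu, Anh and Muu proved that the forward–reflected–backward method with an explicit stepsize rule converges weakly to a zero of $A+B$, when one exists. They assume that $A$ is maximally monotone, that $B$ is monotone and Lipschitz continuous, and that the parameter of the rule satisfies $\mu<1/2$. For general $A$ this bound cannot be raised. We show that, under the same assumptions on $B$, the algorithm converges weakly for $\mu\le 0.55$ if $A$ is a convex subdifferential, and for $\mu<1/\sqrt3$ if $A=0$. The second range is exact, and a counterexample shows that the first cannot be extended to $0.5664$. For general $A$, it suffices that the monotone operator $B$ be Lipschitz continuous on bounded sets with growth of order $p\in[1,2]$, provided that $\mu<1/\sqrt{2p+2}$. No order $p>2$ is admissible. In all three cases an error bound makes the convergence $R$-linear.

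**Keywords** Forward–reflected–backward method · Adaptive stepsize · Variational inequality · Cyclic monotonicity

**Mathematics Subject Classification** 47H05 · 47J20 · 47J25 · 65K15

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $A:H\rightrightarrows H$ is maximally monotone, and $B:H\to H$ is monotone and continuous. We study the variational inclusion

$$\text{Find } x^*\in H \text{ such that } 0\in (A+B)(x^*), \tag{VI}$$

whose solution set $\Omega$ is assumed to be nonempty. Two models are of particular interest.

In the first, $A=\partial g$ for a proper, lower semicontinuous convex function $g$. This covers composite minimization, convex–concave saddle problems and split feasibility problems. When $g$ is the indicator of a nonempty closed convex set $C$, the operator $A$ is the normal cone $N_C$, and (VI) is the variational inequality

$$\text{Find } x^*\in C \text{ such that } \langle B(x^*),x-x^*\rangle\ge0\quad \forall x\in C. \tag{VIP}$$

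In the second model $A=0$, and (VI) is the monotone equation $B(x^*)=0$.

The forward–backward method (Lions and Mercier 1979) can fail if $B$ is not cocoercive. Tseng (2000) overcame this with a second evaluation of $B$ in each iteration. Malitsky and Tam (2020) returned to a single evaluation with the forward–reflected–backward splitting method

$$x_{n+1}=J_{\lambda_nA}\big(x_n-\lambda_nB(x_n)-\lambda_{n-1}(B(x_n)-B(x_{n-1}))\big), \tag{FRBSM}$$

where $J_{\lambda A}=(I+\lambda A)^{-1}$. For an $L$-Lipschitz operator $B$, it converges weakly with any fixed stepsize $\lambda<1/(2L)$. Hieu et al. (2021, Theorem 3.1) removed the need to know $L$. They bound $\lambda_n$ by $\mu$ times the inverse of an observed difference quotient of $B$, and prove weak convergence for $\mu<1/2$.

Shehu (2026a) showed that the constant $1/2$ is exact over all maximally monotone $A$. The extremal operator is skew, so it belongs to neither model above. For $A=0$, Shehu (2026b) obtained the fixed-step threshold $\lambda L=1/\sqrt3$ for affine $B$, and left convergence below this threshold open for nonlinear $B$.

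Other recent work weakens the assumptions on $B$ by changing the method. Muñoz García and Roldán (2026) use a linesearch. Ou et al. (2026) use another reflection weight and stepsizes that may increase. They treat locally Lipschitz $B$ of arbitrary growth, for $A=\partial g$ in finite dimensions, with a constant below $1/4$ in place of $\mu$. To our knowledge, no convergence theorem for (FRBSM) on general monotone variational inequalities goes beyond the constant $1/2$.

In this paper the algorithm of Hieu et al. is left unchanged. We prove its weak convergence under each of the following conditions.

- **(C1)** $A=\partial g$ with $g$ as above, $B$ is Lipschitz continuous, and $\mu\le0.55$.
- **(C2)** $A=0$, $B$ is Lipschitz continuous, and $\mu<1/\sqrt3$.
- **(C3)** $B$ is Lipschitz continuous on bounded sets, $\|B(x)\|\le\ell(1+\|x\|^p)$ on $H$ for some $\ell>0$ and $p\in[1,2]$, and $\mu<1/\sqrt{2p+2}$.

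The principal case is (C1). We complement it with a variational inequality on which the algorithm cycles, for any given

$$\mu>\bar\mu:=\big(2+\sqrt5/2\big)^{-1/2}=0.5663\ldots$$

Thus the threshold for variational inequalities lies in $[0.55,\bar\mu]$. It is strictly larger than the threshold $1/2$ for inclusions and strictly smaller than the threshold $1/\sqrt3=0.5773\ldots$ for equations. Case (C2) answers the question of Shehu (2026b) on the unconstrained problem. Case (C3) with $p=1$ contains the theorem of Hieu et al., and its restriction $p\le2$ is necessary.

The proof for (C1) takes weighted sums of monotonicity and subgradient inequalities between iterates several steps apart. This device comes from the multiplier theory of Zames and Falb (1968) and Willems and Brockett (1968), which Lessard et al. (2016) applied to optimization algorithms.

Section 2 collects the tools, including one explicit quadratic inequality. Section 3 establishes convergence and rates. Section 4 gives examples that mark the limits of the results.

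## 2 Preliminaries

The resolvents of a maximally monotone operator are everywhere defined and nonexpansive. We also use two standard facts.

**Lemma 2.1** (Bauschke and Combettes 2017, Corollaries 20.28 and 25.5, Proposition 20.38) *The operator $A+B$ is maximally monotone. In particular, if $v_n\in(A+B)(x_n)$, $x_n\rightharpoonup x$ and $v_n\to0$, then $x\in\Omega$.*

**Lemma 2.2** (Opial's lemma; Bauschke and Combettes 2017, Lemma 2.47) *If $\lim\|x_n-x^*\|$ exists for each $x^*\in\Omega$, and every weak sequential cluster point of $\{x_n\}$ lies in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

Define the weights

$$(r_0,\dots,r_3)=10^{-3}(420,275,130,45),$$
$$(s_0,\dots,s_9)=10^{-3}(360,244,130,58,27,18,10,6,4,2),$$

and set them equal to zero at all other indices. For $t=r$ and $t=s$, the second differences $t_{k-1}-2t_k+t_{k+1}$, $k\ge1$, are nonnegative, and

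$$t_j=\sum_{k>j}(k-j)(t_{k-1}-2t_k+t_{k+1}),\qquad j\ge0. \tag{1}$$

For finitely supported sequences $\xi=(\xi_n)_{n\in\mathbb Z}$ and $\eta=(\eta_n)_{n\in\mathbb Z}$ in $H$, put

$$D_k=\sum_n\langle\xi_n,\xi_{n-k}\rangle,\qquad X_k=\sum_n\langle\xi_n,\eta_{n-k}\rangle,\qquad U=\sum_n\|\eta_n\|^2,$$

and define the quadratic form

$$\begin{aligned}\Phi(\xi,\eta)={}&D_0+2X_1+3(U-0.55^2D_0)-2\sum_{j\in\mathbb Z}s_{|j|}X_j\\&+2\sum_{j=0}^3r_j\,(D_j-D_{j+1}+2X_{j+1}-X_{j+2}).\end{aligned} \tag{2}$$

**Lemma 2.3**

(i) *$\Phi(\xi,\eta)\ge10^{-3}D_0$. In particular, $\sqrt\Phi$ is a seminorm.*

(ii) *If $\xi$ and $\eta$ vanish except at one index $N$, and $\|\eta_N\|\le0.55\|\xi_N\|$, then $\sqrt{\Phi(\xi,\eta)}\ge2.18\,\|\eta_N\|$.*

*Proof* Put $h_k=r_{k-1}-r_k$ for $k\ge1$, and $q_j=s_{|j|}-\delta_{j1}-2r_{j-1}+r_{j-2}$ for $j\in\mathbb Z$, where $\delta_{j1}$ is the Kronecker symbol. Collecting terms in (2) gives

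$$\Phi=0.9325\,D_0-2\sum_{k\ge1}h_kD_k+3U-2\sum_jq_jX_j. \tag{3}$$

Here $10^3(h_1,\dots,h_4)=(145,145,85,45)$, and

$$10^3(q_{-9},\dots,q_0)=(2,4,6,10,18,27,58,130,244,360),$$
$$10^3(q_1,\dots,q_9)=(-1596,0,73,67,63,10,6,4,2).$$

All other $h_k$ and $q_j$ vanish.

(i) Let $e_n=\sum_jq_j\xi_{n+j}$ and $c_k=\sum_jq_jq_{j+k}$. Completing the square, we get

$$3U-2\sum_jq_jX_j=\sum_n\big(3\|\eta_n\|^2-2\langle\eta_n,e_n\rangle\big)\ge-\frac13\sum_n\|e_n\|^2=-\frac13\Big(c_0D_0+2\sum_{k\ge1}c_kD_k\Big).$$

Since $|D_k|\le D_0$, it follows that

$$3\Phi\ge\Big(2.7975-c_0-2\sum_{k\ge1}|c_k+3h_k|\Big)D_0.$$

We have $c_0=2.771768$ and $c_k=0$ for $k>18$. The remaining values, all exact, are as follows.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $10^6(c_k+3h_k)$ | −302 | 703 | −1086 | 552 | −122 | −542 | −301 | 141 | 1029 |

| $k$ | 10 | 11 | 12 | 13 | 14 | 15 | 16 | 17 | 18 |
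|---|---|---|---|---|---|---|---|---|---|
| $10^6(c_k+3h_k)$ | 676 | 2158 | 1224 | 632 | 278 | 88 | 40 | 16 | 4 |

The absolute values of these entries add up to $9894$. Hence

$$3\Phi\ge(0.025732-0.019788)D_0=0.005944\,D_0.$$

(ii) By (3) and the bound $\langle\xi_N,\eta_N\rangle\le0.55\|\xi_N\|^2$,

$$\Phi=0.9325\|\xi_N\|^2+3\|\eta_N\|^2-0.72\langle\xi_N,\eta_N\rangle\ge0.5365\|\xi_N\|^2+3\|\eta_N\|^2\ge4.77\|\eta_N\|^2.$$

Finally, $4.77>2.18^2$. ∎

## 3 Algorithm

The following is the algorithm of Hieu et al. (2021), with no upper bound imposed on $\mu$. A quotient with zero denominator is read as $+\infty$.

**Algorithm 3.1**

**Initialization:** Take $x_{-1},x_0\in H$ and $\lambda_{-1},\lambda_0,\mu>0$.

**Iterative Step:** For $n\ge0$, compute

$$\begin{cases}x_{n+1}=J_{\lambda_nA}\big(x_n-\lambda_nB(x_n)-\lambda_{n-1}(B(x_n)-B(x_{n-1}))\big),\\[1mm] \lambda_{n+1}=\min\Big\{\lambda_n,\ \dfrac{\mu\|x_{n+1}-x_n\|}{\|B(x_{n+1})-B(x_n)\|}\Big\}.\end{cases}$$

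The stepsizes are positive and nonincreasing. For $n\ge0$ we write

$$d_n=x_n-x_{n-1},\qquad u_n=\lambda_{n-1}(B(x_n)-B(x_{n-1})),\qquad z_n=x_n-u_n,$$

and for $n\ge1$,

$$y_n=d_n+u_{n-1}=x_n-z_{n-1},\qquad v_n=\frac{u_n-y_n}{\lambda_{n-1}}.$$

The stepsize rule gives

$$\lambda_n\|B(x_n)-B(x_{n-1})\|\le\mu\|d_n\|,\qquad n\ge1. \tag{4}$$

### 3.1 Convergence of Algorithm 3.1

The first lemma is a rearrangement of the basic estimate of Malitsky and Tam (2020).

**Lemma 3.1** *For $n\ge1$ and $x^*\in\Omega$, we have $v_n\in(A+B)(x_n)$ and*

$$\|z_n-x^*\|^2\le\|z_{n-1}-x^*\|^2+\|u_n\|^2-\|y_n\|^2. \tag{5}$$

*Proof* The definition of $x_n$ means that

$$-y_n/\lambda_{n-1}-B(x_{n-1})\in A(x_n). \tag{6}$$

Adding $B(x_n)$ gives the first assertion. Since $z_n=x_n-u_n$ and $z_{n-1}=x_n-y_n$,

$$\|z_n-x^*\|^2-\|z_{n-1}-x^*\|^2=\|u_n\|^2-\|y_n\|^2-2\lambda_{n-1}\langle v_n,x_n-x^*\rangle.$$

The inner product is nonnegative by monotonicity. ∎

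**Lemma 3.2** *Under each of (C1)–(C3), $\lambda:=\lim\lambda_n>0$.*

*Proof* If $B$ is $L$-Lipschitz on a set containing the iterates, then $\lambda_n\ge\min\{\lambda_0,\mu/L\}$ for $n\ge0$. This settles (C1) and (C2). Under (C3) it suffices to prove that $\{x_n\}$ is bounded.

As the bound on $\mu$ is strict, we may assume $p>1$. Put

$$\alpha=\frac{p-1}2\in\Big(0,\frac12\Big],\qquad \nu=\frac1{\sqrt{2p+2}},\qquad \rho=\frac\mu\nu<1,$$

so that $4\nu^2(1+\alpha)=1$. Fix $x^*\in\Omega$ and define, for $n\ge1$,

$$E_n=\|z_n-x^*\|^2+\|u_n\|^2,\qquad w_n=u_n+\lambda_nv_n,\qquad G_n=E_n+\alpha\|w_n\|^2.$$

We have $x_n=J_{\lambda_nA}(x_n+\lambda_nv_n-\lambda_nB(x_n))$. Nonexpansiveness of the resolvent therefore gives

$$\|d_{n+1}\|\le\|w_n\|. \tag{7}$$

Fix $n\ge2$. Set $t=\lambda_n/\lambda_{n-1}\le1$, $\kappa=\max\{1,\rho/t\}$ and $b=\|y_n-d_n/(2-\alpha)\|$. By (4),

$$\|u_n\|\le\nu\kappa\|d_n\|,\qquad t\|u_n\|\le\nu\|d_n\|.$$

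Since $\langle u_n,d_n\rangle\ge0$, we also have $-\langle u_n,y_n\rangle\le b\|u_n\|$. Expanding $w_n=(1+t)u_n-ty_n$ and using $(\kappa+1)^2\le2(\kappa^2+1)$, we obtain

$$\|w_n\|^2\le2\nu^2(\kappa^2+1)\|d_n\|^2+4\nu b\|d_n\|+\|y_n\|^2.$$

Moreover, $u_{n-1}=y_n-d_n$ implies

$$\|u_{n-1}\|^2+(1-\alpha)\|y_n\|^2=(2-\alpha)b^2+\frac{1-\alpha}{2-\alpha}\|d_n\|^2.$$

Combine these relations with (5) and maximize over $b$. The result is

$$\begin{aligned}G_n&\le E_{n-1}+\Big(\frac{\kappa^2}2+2\alpha\nu^2+\frac{4\alpha^2\nu^2-1+\alpha}{2-\alpha}\Big)\|d_n\|^2\\&=E_{n-1}+\Big(\frac{\kappa^2-1}2+\alpha\,\frac{3+2\alpha}{4+2\alpha-2\alpha^2}\Big)\|d_n\|^2.\end{aligned}$$

The last fraction is at most $1$, so (7) yields

$$G_n\le G_{n-1}+\tfrac12(\kappa^2-1)\|d_n\|^2. \tag{8}$$

Let $\mathcal I=\{n\ge2:\lambda_n<\rho\lambda_{n-1}\}$. For $n\notin\mathcal I$ we have $\kappa=1$ and $G_n\le G_{n-1}$. For $n\in\mathcal I$, relations (7), (8) and Bernoulli's inequality give

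$$G_n\le\Big(1+\frac{\kappa^2-1}{2\alpha}\Big)G_{n-1}\le\kappa^{1/\alpha}G_{n-1},$$

whence $\lambda_nG_n^\alpha\le\rho\lambda_{n-1}G_{n-1}^\alpha$. Consequently, if $n$ is the $k$th element of $\mathcal I$, then

$$\lambda_{n-1}(1+G_{n-1}^\alpha)\le M\rho^k.$$

Here and below in this proof, $M$ denotes constants independent of $k$.

By (7), both $\|x_{n-1}\|$ and $\|x_n\|$ are at most $M(1+G_{n-1})^{1/2}$. Since $p/2=\alpha+1/2$, the growth condition gives

$$\|u_n\|\le M\lambda_{n-1}(1+G_{n-1})^{p/2}\le M\rho^k(1+G_{n-1})^{1/2}.$$

For $n\in\mathcal I$ equality holds in (4), so $\kappa\|d_n\|=\|u_n\|/\nu$. Then (8) implies

$$1+G_n\le(1+M\rho^{2k})(1+G_{n-1}).$$

The product of these factors over $k$ is finite. Hence $\{G_n\}$ and $\{x_n\}$ are bounded. ∎

The next lemma is the central estimate.

**Lemma 3.3** *Under each of (C1)–(C3), there are $K>0$ and $n_0\ge2$ such that, for all $m\ge n_0$ and $x^*\in\Omega$,*

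$$\sum_{n>m}\|d_n\|^2\le K\big(\|x_m-x^*\|^2+\|d_m\|^2+\|d_{m-1}\|^2\big). \tag{9}$$

*Proof* Denote the bracket in (9) by $\Delta$, and put $\varepsilon=\lambda_{m-2}/\lambda-1$. By Lemma 3.2, choosing $n_0$ large makes $\varepsilon\le1$ as small as needed. In this proof $M$ denotes absolute constants, which may change from line to line.

Set $b_n=\lambda B(x_n)$ and $\bar u_n=b_n-b_{n-1}$. By (4), for $n\ge m-1$,

$$\|\bar u_n\|\le\mu\|d_n\|,\qquad\|u_n-\bar u_n\|\le\varepsilon\mu\|d_n\|. \tag{10}$$

In particular, $\|z_m-x^*\|^2+\|u_m\|^2\le M\Delta$. Summing (5) gives

$$W_N:=\|z_m-x^*\|^2+\sum_{n=m+1}^N\big(\|u_n\|^2-\|y_n\|^2\big)\ge0,\qquad N\ge m. \tag{11}$$

**Case (C1).** By (6),

$$a_n:=-\frac{\lambda}{\lambda_{n-1}}y_n-b_{n-1}\in\partial(\lambda g)(x_n).$$

Fix $N>m$. We freeze the trajectory outside $[m,N]$ by setting

$$(\tilde x_n,\tilde a_n,\tilde b_n)=(x_{n'},a_{n'},b_{n'}),\qquad n'=\min\{\max\{n,m\},N\},\quad n\in\mathbb Z.$$

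Let $\xi_n=\tilde x_n-\tilde x_{n-1}$, $\zeta_n=\tilde a_n-\tilde a_{n-1}$ and $\eta_n=\tilde b_n-\tilde b_{n-1}$. Then $\xi_n=d_n$ and $\eta_n=\bar u_n$ for $m<n\le N$, and all three sequences vanish elsewhere. We use the notation $D_k,X_k,U$ of Sect. 2 for this pair $(\xi,\eta)$, and write

$$\Phi_N=\Phi(\xi,\eta),\qquad\mathcal E=\Delta+\sqrt{\Delta D_0}+\varepsilon D_0.$$

The argument consists of four claims.

**Claim 1:** $\sum_js_{|j|}X_j\ge0$.

*The proof of Claim 1.* For each $k\ge1$, monotonicity of $B$ gives

$$0\le\sum_n\langle\tilde b_n-\tilde b_{n-k},\tilde x_n-\tilde x_{n-k}\rangle=\sum_{|j|<k}(k-|j|)X_j.$$

Multiply by $s_{k-1}-2s_k+s_{k+1}\ge0$, sum over $k$, and use (1).

**Claim 2:** $\sum_{j=0}^3r_j(D_j-D_{j+1}+2X_{j+1}-X_{j+2})\le M\mathcal E$.

*The proof of Claim 2.* For $n\in\mathbb Z$ and $k\ge1$, the subgradient inequality gives

$$\langle\tilde a_{n-k},\tilde x_n-\tilde x_{n-k}\rangle\le\lambda g(\tilde x_n)-\lambda g(\tilde x_{n-k})\le\sum_{i=n-k+1}^n\langle\tilde a_i,\xi_i\rangle.$$

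Therefore $\sum_{n-k<l\le i\le n}\langle\zeta_l,\xi_i\rangle\ge0$. Put $Y_j=\sum_i\langle\xi_i,\zeta_{i-j}\rangle$. Summation over $n$ gives $\sum_{j=0}^{k-1}(k-j)Y_j\ge0$, and then (1) yields

$$\sum_{j=0}^3r_jY_j\ge0. \tag{12}$$

By (10), for $n\ge m$,

$$\|a_n+d_n+b_{n-1}+\bar u_{n-1}\|\le M\varepsilon(\|d_n\|+\|d_{n-1}\|).$$

We take differences of the vectors on the left. The terms $d_m,\bar u_m,\bar u_{m-1}$, which the freezing omits, have norm at most $\sqrt\Delta$. Hence

$$\Big(\sum_{l\le N}\|\zeta_l+\xi_l-\xi_{l-1}+2\eta_{l-1}-\eta_{l-2}\|^2\Big)^{1/2}\le M\big(\sqrt\Delta+\varepsilon\sqrt{D_0}\big).$$

For $j\ge0$, a nonzero $\xi_i$ is paired in $Y_j$ only with an index $l=i-j\le N$. The Cauchy–Schwarz inequality thus gives

$$|Y_j+D_j-D_{j+1}+2X_{j+1}-X_{j+2}|\le M\mathcal E.$$

Together with (12), this proves the claim.

**Claim 3:** If $n_0$ is large enough, then $\sqrt{\Phi_N}\le1.05\|\bar u_N\|+M\sqrt\Delta$.

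*The proof of Claim 3.* Expanding $y_n=d_n+u_{n-1}$ in (11), we find

$$D_0+2\sum_{n=m+1}^N\langle d_n,u_{n-1}\rangle\le\|z_m-x^*\|^2+\|u_N\|^2.$$

By (10), it follows that $D_0+2X_1\le\|\bar u_N\|^2+M\mathcal E$. Also by (10), $U\le0.55^2D_0$. Inserting these two estimates and Claims 1 and 2 into (2) gives

$$\Phi_N\le\|\bar u_N\|^2+M\mathcal E.$$

Lemma 2.3(i) gives $D_0\le10^3\Phi_N$. For $\varepsilon$ below an absolute constant, Young's inequality therefore bounds the last term by $\Phi_N/11+M\Delta$. Thus $\Phi_N\le1.1\|\bar u_N\|^2+M\Delta$, which proves the claim.

**Claim 4:** $\|\bar u_N\|\le M\sqrt\Delta$ for all $N>m$.

*The proof of Claim 4.* Put $t_N=\|\bar u_N\|$ for $N>m$, and $t_m=\Phi_m=0$. The pairs $(\xi,\eta)$ belonging to $N$ and to $N-1$ differ only at the index $N$, where their difference is $(d_N,\bar u_N)$. By Lemma 2.3(ii), the triangle inequality for $\sqrt\Phi$, and Claim 3,

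$$2.18\,t_N\le\sqrt{\Phi_N}+\sqrt{\Phi_{N-1}}\le1.05\,(t_N+t_{N-1})+M\sqrt\Delta.$$

So $t_N\le\frac{105}{113}t_{N-1}+M\sqrt\Delta$, and the claim follows by iteration.

Claims 3 and 4 give $\sum_{n=m+1}^N\|d_n\|^2=D_0\le10^3\Phi_N\le M\Delta$. Letting $N\to\infty$ proves (9).

**Case (C2).** Now (6) reads $y_n=-\lambda_{n-1}B(x_{n-1})$. Hence, for $n>m$,

$$y_{n-1}=u_{n-1}+\frac{\lambda_{n-2}}{\lambda_{n-1}}y_n.$$

Since $y_n-u_{n-1}=d_n$, the parallelogram law and (10) give

$$\|y_{n-1}\|^2\le2\|u_{n-1}\|^2+2\|y_n\|^2-\|d_n\|^2+M\varepsilon(\|d_n\|^2+\|d_{n-1}\|^2).$$

Put $V_n=W_n+\|u_n\|^2-\|y_n\|^2$. Then $V_m\le M\Delta$. For $n>m$ we have $V_n=2W_n-W_{n-1}$, and the last estimate shows that

$$V_n-V_{n-1}\le2\|u_n\|^2+\|u_{n-1}\|^2-\|d_n\|^2+M\varepsilon(\|d_n\|^2+\|d_{n-1}\|^2).$$

Sum over $m<n\le N$ and use (10). For $\varepsilon$ sufficiently small,

$$2W_N+\frac{1-3\mu^2}2\sum_{n=m+1}^N\|d_n\|^2\le W_{N-1}+M\Delta. \tag{13}$$

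Enlarge $M$ so that $W_m\le M\Delta$. By induction, (13) gives $W_N\le M\Delta$ for all $N\ge m$. As $W_N\ge0$, (13) then gives (9).

**Case (C3).** Here $\mu<1/2$. From (5), (10) and $\|y_n\|^2+\|u_{n-1}\|^2\ge\frac12\|d_n\|^2$, the quantity $E_n=\|z_n-x^*\|^2+\|u_n\|^2$ satisfies

$$E_n\le E_{n-1}-\big(\tfrac12-2\mu^2(1+\varepsilon)^2\big)\|d_n\|^2,\qquad n>m.$$

For small $\varepsilon$ the coefficient is at least $\frac14-\mu^2>0$. Since $E_m\le M\Delta$, summation proves (9). ∎

**Theorem 3.1** *Let $A$ be maximally monotone, let $B$ be monotone, and let $\Omega\ne\emptyset$. If one of (C1), (C2), (C3) holds, then for all initial data the sequence $\{x_n\}$ of Algorithm 3.1 converges weakly to a point of $\Omega$.*

*Proof* Lemma 3.3 gives $\sum\|d_n\|^2<\infty$. By (4) and Lemma 3.2,

$$\sum_n\|u_n\|^2<\infty,\qquad\sum_n\|v_n\|^2<\infty. \tag{14}$$

By (5), $\lim\|z_n-x^*\|$ exists for every $x^*\in\Omega$. Since $x_n-z_n=u_n\to0$, so does $\lim\|x_n-x^*\|$. As $v_n\in(A+B)(x_n)$ and $v_n\to0$, Lemma 2.1 places every weak sequential cluster point in $\Omega$. Lemma 2.2 completes the proof. ∎

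If $B$ is $L$-Lipschitz and $\lambda_{-1}=\lambda_0=\lambda$, the choice $\mu=\lambda L$ keeps the stepsize constant. This gives the following consequence.

**Corollary 3.1** *Let $B$ be monotone and $L$-Lipschitz continuous, let $A=\partial g$ with $g$ proper, lower semicontinuous and convex, and let $\Omega\neq\emptyset$. For $0<\lambda\le0.55/L$, the iteration*

$$x_{n+1}=\operatorname{prox}_{\lambda g}\big(x_n-2\lambda B(x_n)+\lambda B(x_{n-1})\big)$$

*converges weakly to a solution. This applies in particular to (VIP), with $\operatorname{prox}_{\lambda g}=P_C$. If $g=0$, the conclusion holds for $0<\lambda<1/(\sqrt3L)$.*

**Remark 3.1** Shehu (2026b) poses the unconstrained question for the reflected gradient method $p_{n+1}=p_n-\lambda B(2p_n-p_{n-1})$. The points $x_n=2p_n-p_{n-1}$ follow the iteration of Corollary 3.1 with $g=0$. For $\lambda L<1/\sqrt3$, relation (14) gives $p_n-x_n=\lambda B(x_{n-1})\to0$. So $\{p_n\}$ also converges weakly to a zero of $B$.

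### 3.2 Convergence rate of Algorithm 3.1

Consider the following error bound: there are $\gamma,\delta>0$ such that

$$\gamma\operatorname{dist}(x,\Omega)\le\|v\|\quad\text{whenever } v\in(A+B)(x)\text{ and }\|v\|\le\delta. \tag{EB}$$

It holds when $A+B$ is $\gamma$-strongly monotone. The next result therefore extends Theorem 3.2 of Hieu et al. (2021), where $A$ is strongly monotone and $\mu<1/2$.

**Theorem 3.2** *Under the assumptions of Theorem 3.1,*

$$\min_{1\le k\le n}\operatorname{dist}\big(0,(A+B)(x_k)\big)=o(n^{-1/2}).$$

*If (EB) also holds, then $\{x_n\}$ converges $R$-linearly in norm to a point of $\Omega$.*

*Proof* By (14), $\frac n2\min_{k\le n}\|v_k\|^2\le\sum_{k\ge n/2}\|v_k\|^2\to0$. This is the first assertion.

Assume (EB). For large $m$ we have $\operatorname{dist}(x_m,\Omega)\le\|v_m\|/\gamma$. By (4) and Lemma 3.2, $\|v_m\|$ is at most a constant times $\|d_m\|+\|d_{m-1}\|$. Put $T_m=\sum_{n>m}\|d_n\|^2$ and take the infimum over $x^*\in\Omega$ in (9). For some $K'>0$ and all large $m$,

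$$T_m\le K'(\|d_m\|^2+\|d_{m-1}\|^2)=K'(T_{m-2}-T_m).$$

Thus $T_m\le\frac{K'}{1+K'}T_{m-2}$, and $\|d_n\|$ decays geometrically. Hence $\{x_n\}$ converges $R$-linearly in norm. Its limit lies in $\Omega$ by Theorem 3.1. ∎

## 4 Illustrations of sharpness

We identify $\mathbb C$ with $\mathbb R^2$. Multiplication by $\sigma\in\mathbb C$ is monotone exactly when $\operatorname{Re}\sigma\ge0$. Let $x_n=e^{in\theta}$, $w=e^{-i\theta}$ and $B(x)=\sigma x$. Then the relation

$$x_n-x_{n+1}-2B(x_n)+B(x_{n-1})=\alpha x_{n+1} \tag{15}$$

holds for

$$\sigma=\sigma(\alpha,\theta):=\frac{w-1-\alpha}{w(2-w)}.$$

When $\alpha x_{n+1}\in A(x_{n+1})$, relation (15) is (FRBSM) with unit stepsizes. For real $\beta$, we have $\sigma(\alpha,\theta)=-i\beta$ if and only if

$$\alpha=(1-\cos\theta)(2\beta\sin\theta-1)+i\big(\beta(1+2\cos\theta-2\cos^2\theta)-\sin\theta\big). \tag{16}$$

**Example 1** (the known obstructions; see Shehu 2026a, b). Take $\lambda_{-1}=\lambda_0=1$, $A(x)=\alpha x$ and $B(x)=-i\beta x$. The stepsizes remain equal to $1$ whenever $\mu\ge\beta$.

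- For $\theta=\pi/2$ and $\beta=1/2$, (16) gives $\alpha=-i/2$. The iterates run around a square, so no $\mu\ge1/2$ is admissible for general $A$.
- For $\theta=\pi/3$ and $\beta=1/\sqrt3$, (16) gives $\alpha=0$. The iterates run around a hexagon, so the range in (C2) is exact.

**Example 2** (variational inequalities). *For every $\mu>\bar\mu$ there are a polytope $C\ni0$ in a Euclidean space, a monotone linear operator $B$, and initial data for which Algorithm 3.1 with $A=N_C$ generates a nonconstant periodic sequence.*

Cycles on roots of unity were used for the heavy-ball method by Goujaud et al. (2023). Here we combine a pentagon with a slow motion, which lowers the difference quotient seen by the stepsize rule.

Let $\theta_*=2\pi/5$ and $c=\cos\theta_*=(\sqrt5-1)/4$, and put

$$\beta=\frac{2\tan(\pi/5)}{3-2c},\qquad\tau=\frac{(1-c)(1-2c)}{3-2c}>0,\qquad\alpha_*=\tau\big(1-i\tan(\pi/5)\big).$$

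By (16), $\sigma(\alpha_*,\theta_*)=-i\beta$. Take $t\in(0,1)$ and $\alpha=t\alpha_*$. Since $\sigma$ is affine in $\alpha$,

$$\operatorname{Re}\sigma(\alpha,\theta_*)=(1-t)\operatorname{Re}\sigma(0,\theta_*)=(1-t)\frac{(1-c)(1-2c)}{5-4c}>0. \tag{17}$$

Since $\arg\alpha=-\pi/5$, we also have

$$\operatorname{Re}\big[\alpha(1-e^{ik\theta_*})\big]\ge0,\qquad k\in\mathbb Z. \tag{18}$$

Choose integers $R\ge2$ and $P\ge5R$, with $P$ divisible by $5$. For $|j|<R$, put $\varphi_j=2\pi j/P$ and $f_j=(R-|j|)/R^2$. These Fejér weights sum to $1$ and satisfy

$$\gamma_k:=\sum_{|j|<R}f_je^{ik\varphi_j}=\Big|\frac1R\sum_{l=0}^{R-1}e^{2\pi ikl/P}\Big|^2\ge0.$$

In $H=\mathbb C^{4R-3}$, define $x_n$, $a_n$ and a diagonal operator $B$ by two groups of coordinates.

| Indices | Coordinate of $x_n$ | Factor giving $a_n$ from $x_n$ | Entry of $B$ |
|---|---|---|---|
| $\lvert j\rvert<R$ | $\sqrt{f_j}\,e^{in(\theta_*+\varphi_j)}$ | $\alpha$ | $\sigma(\alpha,\theta_*+\varphi_j)$ |
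| $0<\lvert j\rvert<R$ | $\sqrt{\dfrac{t\tau f_j}{1-\cos\varphi_j}}\,e^{in\varphi_j}$ | $\cos\varphi_j-1$ | $\sigma(\cos\varphi_j-1,\varphi_j)$ |

By (17), the entries of $B$ in the first group have positive real part for large $P$. Those in the second group have modulus at most $|\sin\varphi_j|$ and real part

$$\frac{2\sin^2\varphi_j\,(1-\cos\varphi_j)}{5-4\cos\varphi_j}\ge0.$$

So $B$ is monotone for large $P$.

The sequence $\{x_n\}$ is nonconstant and $P$-periodic, with mean zero. Its convex hull $C$ is therefore a polytope containing $0$, and $0$ solves (VIP). Since $\operatorname{Re}\alpha=t\tau$, relation (18) gives, for all $n$ and $k$,

$$\langle a_n,x_n-x_{n-k}\rangle=\operatorname{Re}\big[\alpha(1-\gamma_ke^{ik\theta_*})\big]-t\tau(1-\gamma_k)=\gamma_k\operatorname{Re}\big[\alpha(1-e^{ik\theta_*})\big]\ge0.$$

Thus $a_n\in N_C(x_n)$. Applying (15) in each coordinate shows that $\{x_n\}$ satisfies (FRBSM) with $A=N_C$ and unit stepsizes.

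It remains to check the stepsize rule. The quotient $\|B(d_n)\|^2/\|d_n\|^2$ does not depend on $n$. As $P\to\infty$, it tends to

$$\frac{(1-c)\,|\sigma(\alpha,\theta_*)|^2}{1-c+t\tau(1-1/R)}.$$

As $t\to1$ and $R\to\infty$, this expression tends to

$$\frac{(1-c)\beta^2}{1-c+\tau}=\frac1{(1+c)(3-2c)}=\bar\mu^2.$$

Given $\mu>\bar\mu$, we can therefore choose $t$ and $R$, and then $P$, so that $\|B(d_n)\|\le\mu\|d_n\|$. Started from $x_{-1},x_0$ with $\lambda_{-1}=\lambda_0=1$, Algorithm 3.1 keeps unit stepsizes and generates the periodic sequence $\{x_n\}$.

**Example 3** (growth of order $p>2$). Let $H=\mathbb R$, $A=0$ and $B(x)=|x|^{p-1}x$. This operator is monotone and Lipschitz continuous on bounded sets. Let $\mu,\lambda_{-1},\lambda_0>0$ be arbitrary. Choose $\Lambda>1$ such that $\mu t^{p-1}\ge t+1$ for all $t\ge\Lambda$. Take $x_{-1}=x_0>0$ with $\lambda_0x_0^{p-1}\ge\max\{\mu,\Lambda+1\}$. We claim that

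$$t_n:=-x_n/x_{n-1}\ge\Lambda,\qquad\lambda_{n-1}\ge\mu|x_{n-1}|^{1-p},\qquad n\ge1.$$

Both relations hold for $n=1$. Suppose that they hold for $n$. Then $x_n$ and $x_{n-1}$ have opposite signs and $|x_{n-1}|<|x_n|$, so

$$|B(x_n)-B(x_{n-1})|\le|x_n|^{p-1}|x_n-x_{n-1}|.$$

This gives $\lambda_n\ge\mu|x_n|^{1-p}$. Furthermore,

$$x_{n+1}/x_n\le1-\lambda_{n-1}|x_n|^{p-1}\le1-\mu t_n^{p-1}\le-t_n.$$

The claim follows, and $|x_n|\to\infty$. Thus the restriction $p\le2$ in (C3) is necessary, however small $\mu$ is.

## 5 Conclusions

The constant $1/2$ is exact for the adaptive forward–reflected–backward method on general inclusions, but it is not the limit on variational inequalities. For monotone Lipschitz $B$, the threshold for $\mu$ lies between $0.55$ and $0.5664$ when $A$ is a convex subdifferential, and it equals $1/\sqrt3$ when $A=0$. For general $A$ and $\mu<1/\sqrt6$, the method also converges for monotone operators $B$ that are Lipschitz on bounded sets and grow at most quadratically.

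Three questions are not settled here:

- the exact threshold within $[0.55,\bar\mu]$;
- the fixed-step threshold for $\lambda L$ when $A=\partial g$, which lies in $[0.55,1/\sqrt3]$ (Example 2 controls only the observed difference quotients, so it does not lower this upper bound);
- whether quadratic growth is admissible for $1/\sqrt6\le\mu<1/2$.
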